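\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\N}{\ensuremath{\mathbb{N}}}
\newcommand{\R}{\ensuremath{\mathbb{R}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\title{A Short Convergence Proof for Monte Carlo based Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multiple testing when the p-values, and possibly the testing threshold,
are known only through confidence intervals obtained by simulation.
Gandy and Hahn showed that, for any well-behaved testing procedure,
the exact test result is recovered after finitely many iterations,
even if the only intervals that shrink are those of the undecided hypotheses and of the threshold.
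This article gives a short proof of their theorem in full generality.
It rests on one observation: approximate p-values lead to the exact result
as soon as they are accurate on the hypotheses they misclassify.
This follows by rounding all other p-values to zero or one.
The observation requires neither intervals nor a monotonic procedure,
and thus applies to point estimates as well.
\end{abstract}

\section{Introduction}
\label{section_introduction}
Suppose that $m$ hypotheses are to be tested with a multiple testing procedure
$$h: [0,1]^m \times [0,1] \rightarrow \mathcal{P}(\{1,\ldots,m\}),$$
where $h(p,\alpha)$ is the set of hypotheses rejected for p-values $p$ at threshold $\alpha$.
The exact p-values $p^\ast$ and the exact threshold $\alpha^\ast$ can only be approximated by simulation,
as is typical of bootstrap and permutation tests.
The task is to find the exact test result
$$A^\ast = h(p^\ast,\alpha^\ast).$$

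The generic algorithm of \cite{GandyHahn2016} encloses $A^\ast$ between two sets
by evaluating $h$ at confidence limits.
Their main result (Theorem 1 of that article) states that both sets eventually equal $A^\ast$.
This is not a mere continuity statement.
Sampling may stop for a hypothesis once it is decided,
so the vectors of confidence limits need not approach $p^\ast$.

Several related results are available.
\cite{GuoPeddada2008} use confidence intervals to stop sampling for decided hypotheses,
and \cite{GandyHahn2014} prove the convergence theorem
for the \texttt{MMCTest} algorithm at a constant threshold.
Later work studies the class of procedures to which the theorem applies \citep{Hahn2016}
and the expected runtime \citep{Hahn2018}.
\cite{Zhang2019} and \cite{Fischer2024} pursue other guarantees:
the former recover the Benjamini-Hochberg result for a fixed number of samples,
and the latter control error rates under adaptive stopping.

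The only proof of the general theorem known to us is the original one
\citep[Appendix A.1 of the arXiv version]{GandyHahn2016}.
It passes to the limit superior of the sets of undecided hypotheses
and links the lower to the upper confidence limits by a chain of seven vectors.
Three of the six links each receive their own argument,
and the other three are treated by analogy.

The contribution of the present article is a simpler proof.
We compare an arbitrary input $(p,\alpha)$ with the exact one
and look at the \emph{misclassified} hypotheses instead of the undecided ones.
Rounding all other p-values to zero or one then gives a statement about $h$ alone
(Lemma \ref{lemma_misclassified}), which yields both halves of the theorem at once.
We keep from the original proof the idea of substituting exact p-values in some coordinates.
The rounding adapts a familiar device from social choice theory,
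where the analogue of the invariance assumed of $h$ is known as Maskin monotonicity
\citep{MullerSatterthwaite1977,Maskin1999}:
two inputs are shown to have the same outcome by moving both to a common third one.

Section \ref{section_framework} states the algorithm, the lemma and the theorem.
Section \ref{section_existing} applies the lemma to other methods,
and Section \ref{section_discussion} is a discussion.
The complete proof, which uses no outside result, is in Appendix \ref{appendix_proofs}.

We write $|\cdot|$ for an absolute value, the length of an interval or the size of a finite set,
$\|\cdot\|$ for the Euclidean norm and $\triangle$ for the symmetric difference of sets.
The endpoints of an interval $I$, whether or not they belong to it, are $\min I$ and $\max I$.
Vectors are compared coordinatewise.

\section{The framework}
\label{section_framework}
The algorithm, the assumptions and Theorem \ref{theorem_convergence} in this section
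are those of \cite{GandyHahn2016}.

\subsection{The generic algorithm}
\label{subsection_algorithm}
Observations $O_1,O_2,\ldots$ are drawn sequentially under an arbitrary, possibly adaptive, rule.
From $O_{1:n}=(O_1,\ldots,O_n)$ one computes intervals $F_i(O_{1:n})$
for $p_i^\ast$, $i \in \{1,\ldots,m\}$, and an interval $F_{m+1}(O_{1:n})$ for $\alpha^\ast$.

\begin{algorithm}[Generic algorithm]
\label{algorithm_generic}
Start from $I_0^1=\cdots=I_0^m=[0,1]$ and $I_0^{m+1}=\R$.
In iteration $n=1,2,\ldots$, draw $O_n$ and set
\begin{align*}
I_n^i &= F_i(O_{1:n}) \cap I_{n-1}^i, \quad i \in \{1,\ldots,m+1\},\\
\underline{A}_n &= h\big((\max I_n^1,\ldots,\max I_n^m),\ \min I_n^{m+1}\big),\\
\overline{A}_n &= h\big((\min I_n^1,\ldots,\min I_n^m),\ \max I_n^{m+1}\big).
\end{align*}
\end{algorithm}

It is understood that the limits at which $h$ is evaluated lie in its domain.
The hypotheses in $\overline{A}_n \setminus \underline{A}_n$ are called \emph{undecided}.

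\subsection{Convergence results}
\label{subsection_convergence}
The assumptions on $h$ are the following.

\begin{definition}
\label{definition_monotonic}
We call $h$ monotonic if $q \leq p$ and $\alpha \leq \alpha'$ together imply
$h(p,\alpha) \subseteq h(q,\alpha')$.
\end{definition}

\begin{condition}
\label{condition_h}
\begin{enumerate}
\item For all $p,q \in [0,1]^m$ and $\alpha \in [0,1]$, we have $h(q,\alpha)=h(p,\alpha)$
whenever $q_i \leq p_i$ for all $i \in h(p,\alpha)$ and $q_i \geq p_i$ for all $i \notin h(p,\alpha)$.
\item For some $\delta>0$, we have $h(p,\alpha)=A^\ast$ for all $p \in [0,1]^m$ and $\alpha \in [0,1]$
with $\|p-p^\ast\|<\delta$ and $|\alpha-\alpha^\ast|<\delta$.
\end{enumerate}
\end{condition}

A procedure which is monotonic and satisfies Condition \ref{condition_h}
is \emph{well-behaved} for $p^\ast$ and $\alpha^\ast$.

Our lemma says that the first part of Condition \ref{condition_h} strengthens the second:
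the distance from $p$ to $p^\ast$ only needs to be measured on the misclassified hypotheses.

\begin{lemma}
\label{lemma_misclassified}
Let $h$ satisfy Condition \ref{condition_h}.
Let $p \in [0,1]^m$, $\alpha \in [0,1]$ and $D = h(p,\alpha) \,\triangle\, A^\ast$.
If $\sum_{i \in D} (p_i-p_i^\ast)^2 < \delta^2$ and $|\alpha-\alpha^\ast|<\delta$,
then $h(p,\alpha)=A^\ast$.
\end{lemma}

The assumptions on the intervals are that they cover the exact values,
and that they shrink for the undecided hypotheses and for the threshold. With
$$w_n = \max \left\{ |F_i(O_{1:n})| : i \in (\overline{A}_n \setminus \underline{A}_n) \cup \{m+1\} \right\},$$
these are the events
\begin{align*}
E_1 &= \left\{ p_i^\ast \in F_i(O_{1:n}) \text{ and } \alpha^\ast \in F_{m+1}(O_{1:n})
\text{ for all } i \in \{1,\ldots,m\},\ n \in \N \right\},\\
E_2 &= \left\{ w_n \rightarrow 0 \text{ as } n \rightarrow \infty \right\}.
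\end{align*}

\begin{theorem}
\label{theorem_convergence}
Suppose $h$ is well-behaved for $p^\ast$ and $\alpha^\ast$.
Then, on $E_1 \cap E_2$, there is an $n_0 \in \N$ with
$\underline{A}_n = A^\ast = \overline{A}_n$ for all $n \geq n_0$.
\end{theorem}

The theorem follows from the lemma because any hypothesis misclassified by
$\underline{A}_n$ or $\overline{A}_n$ is undecided, and hence has a short interval.

\section{Consequences for existing algorithms}
\label{section_existing}
Many methods return $h(\hat{p},\hat{\alpha})$ for point estimates $\hat{p}$ and $\hat{\alpha}$,
for instance the one of \cite{Sandve2011}.
Such methods have no undecided hypotheses, and their errors can have either sign.
Lemma \ref{lemma_misclassified} nevertheless applies, and its contrapositive gives the following.

\begin{remark}
\label{remark_estimates}
Let $h$ satisfy Condition \ref{condition_h}, let $\hat{p} \in [0,1]^m$,
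and let $\hat{\alpha} \in [0,1]$ with $|\hat{\alpha}-\alpha^\ast|<\delta$.
If $h(\hat{p},\hat{\alpha})$ misclassifies exactly $d \geq 1$ hypotheses,
then at least one of these $d$ hypotheses has $|\hat{p}_i-p_i^\ast| \geq \delta/\sqrt{d}$.
\end{remark}

A wrong result is thus never due solely to poor estimates for correctly classified hypotheses.
This holds whether or not $h$ is monotonic.

\section{Discussion}
\label{section_discussion}
The proof separates the roles of the assumptions.
Condition \ref{condition_h} enters only through Lemma \ref{lemma_misclassified}.
Monotonicity is used once, to show that misclassified hypotheses are undecided.
No two iterations are compared, so it is irrelevant that the intervals are nested:
on $E_1$, the result is exact in every iteration with $w_n<\delta/\sqrt{m}$.

The first part of Condition \ref{condition_h}, which justifies the rounding,
cannot be omitted from the theorem. Appendix \ref{appendix_hommel} gives an example.

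\appendix
\section{Proofs}
\label{appendix_proofs}

\begin{proof}[Proof of Lemma \ref{lemma_misclassified}]
Define $q,r \in [0,1]^m$ by
$$q_i = \begin{cases} p_i & i \in D,\\ p_i^\ast & i \notin D, \end{cases}
\qquad\qquad
r_i = \begin{cases} p_i & i \in D,\\ 0 & i \notin D,\ i \in A^\ast,\\ 1 & i \notin D,\ i \notin A^\ast. \end{cases}$$
As $\|q-p^\ast\|<\delta$ and $|\alpha-\alpha^\ast|<\delta$,
the second part of Condition \ref{condition_h} gives $h(q,\alpha)=A^\ast$.
Thus $h(p,\alpha)$ and $h(q,\alpha)$ both agree with $A^\ast$ outside $D$.
Passing to $r$, whether from $p$ or from $q$,
therefore only lowers rejected p-values and raises non-rejected ones.
By the first part of Condition \ref{condition_h},
\[ h(p,\alpha) = h(r,\alpha) = h(q,\alpha) = A^\ast. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_convergence}]
On $E_2$, all sufficiently large $n$ satisfy $w_n<\delta/\sqrt{m}$. Fix such an $n$.
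On $E_1$, each interval $I_n^i \subseteq F_i(O_{1:n})$ contains its exact value,
so $\underline{A}_n \subseteq A^\ast \subseteq \overline{A}_n$ by Definition \ref{definition_monotonic}.
Let $(p,\alpha)$ be either of the two inputs defining $\underline{A}_n$ and $\overline{A}_n$.
Then $D = h(p,\alpha) \,\triangle\, A^\ast \subseteq \overline{A}_n \setminus \underline{A}_n$, and hence
$$\sum_{i \in D} (p_i-p_i^\ast)^2 \leq m w_n^2 < \delta^2,
\qquad |\alpha-\alpha^\ast| \leq w_n < \delta.$$
Lemma \ref{lemma_misclassified} gives $h(p,\alpha)=A^\ast$.
\end{proof}

\section{Convergence can fail for the Hommel procedure}
\label{appendix_hommel}
This appendix is not needed for the proof.
It adapts the example with which \citet[Appendix B]{GandyHahn2016}
show that the procedure of \cite{Hommel1988} is not well-behaved.

Let $p_{(1)} \leq \cdots \leq p_{(m)}$ be the ordered p-values,
and call $k \in \{1,\ldots,m\}$ admissible if $p_{(m-k+j)}>j\alpha/k$ for all $j \in \{1,\ldots,k\}$.
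The procedure returns $\{i: p_i \leq \alpha/k\}$ for the largest admissible $k$,
and $\{1,\ldots,m\}$ if there is none.
It is monotonic, since lowering $p$ or raising $\alpha$ can only remove admissible values.

Take $m=3$, $p^\ast=(0.025,0.035,1)$ and $\alpha^\ast=0.06$.
The largest admissible value is $k=2$, so $A^\ast=\{1\}$.
All comparisons involved are strict, so the second part of Condition \ref{condition_h} holds.
In every iteration, let $F_1,\ldots,F_4$ return the intervals
$\{0.025\}$, $[0.035,0.045]$, $\{1\}$ and $\{0.06\}$.
The lower limits equal $p^\ast$, giving $\overline{A}_n=\{1\}$.
At the upper limits $k=3$ is admissible, giving $\underline{A}_n=\emptyset$.
Only the first hypothesis is undecided, so $w_n=0$.
Hence $E_1 \cap E_2$ occurs, yet $\underline{A}_n \neq A^\ast$ for all $n$.

\end{document}
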